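# On the Limits of Spectral Clustering with k-means++ for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for spectral clustering usually assume that the k-means step is solved exactly or nearly so, whereas implementations run k-means++ followed by Lloyd's iterations. We determine the misclustering rate of this procedure up to a factor $4+o(1)$. The model is the planted partition with $n$ nodes, $K\ge n^\kappa$ equal communities, and edge probabilities $p>q$ of the same order and bounded away from one. Let $\theta^2=n(p-q)^2/(K^2q(1-q))$. When $1+\kappa\le\theta^2\le K^{1-\kappa}$, the rate is of order $\theta^{-2}\log(e\theta^2)$ and whole communities are lost, although exact k-means makes no error. This holds after any number of iterations and for the best of $\exp(n^c)$ restarts. The exponent in the classical separation condition $(p-q)/\sqrt p\gtrsim K^{3/2}/\sqrt n$ is therefore sharp for recovering every community with this procedure. We also prove a polynomial lower bound for greedy k-means++ when a few communities are twice as large as the rest.

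## 1 Introduction

Spectral clustering is a standard way to find communities in a network. It represents each node by a row of the matrix of leading eigenvectors and groups these rows by k-means. Its accuracy is usually studied in the stochastic block model, where edges are independent and their probabilities depend only on community membership.

The paper [1] analyzes this method when k-means is solved within a factor $1+\epsilon$. Consider $K$ equal communities, with edge probability $p$ inside communities and $q$ between them, and expected degree at least $\log^4 n$. Theorem 3 of [1] then gives

$$\mathrm{Err}\lesssim \frac{K^2p}{n(p-q)^2}\qquad\text{provided that}\qquad \frac{p-q}{\sqrt p}\ge C\,\frac{K^{3/2}}{\sqrt n}.\tag{1}$$

Both the polynomial rate and the power $K^{3/2}$ look like artifacts of the proof. Later analyses obtain exponential rates, and the eigenvectors become informative at separation $K/\sqrt n$.

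We ask how far (1) can be improved for the procedure used in the experiments of [1], namely k-means++ with restarts. With polynomially many equal communities and $p\asymp q$ bounded away from one, the power $3/2$ cannot be lowered if every community is to be recovered. At smaller separations, down to just above the spectral threshold, the polynomial expression in (1) is the true error up to a logarithm.

The number of communities missed by the seeding is easy to predict. The difficulty is to show that Lloyd's iterations do not repair the damage. The communities are equidistant to first order, so noise decides where the nodes of a missed community go. If they join a redundant center, that center can migrate to them. We show that most of them go instead to a few *hubs*, and that a pigeonhole argument then traps almost all redundant centers forever.

**Contribution of this paper** Under the assumptions in (2) below, we prove the following.

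1. For $1+\kappa\le\theta^2\le K^{1-\kappa}$, the error at every iteration lies between $(1-o(1))y$ and $(4+o(1))y$, for an explicit $y\asymp\theta^{-2}\log(e\theta^2)$. Given a typical graph, this fails with probability at most $\exp(-n^c)$.
2. The procedure recovers all communities when $\theta^2\gg K\log K$, while exact k-means does so for all $\theta^2\ge1+\kappa$.
3. If a vanishing fraction of the communities have double size, $\theta\to\infty$ and $\theta^2\le K^{1-\kappa}$, then greedy k-means++ with $\ell=n^{o(1)}$ candidates has error at least of order $1/(\ell\theta^2)$.

**Related work** The bound (1) is extended to logarithmic degrees in [2]. Exponential rates are proved in [3] for two communities, and in [4] for fixed $K$ with exact k-means. For growing $K$, [5] obtains exact recovery by distance thresholding when $\theta$ exceeds a power of $\log n$. A semidefinite relaxation attains exponential rates when $\theta$ exceeds a large constant [6]. None of these results concerns k-means++. The simulations in [7] show that k-means++ can miss the exact recovery threshold.

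Lower bounds for k-means++ and its greedy version are known for constructed point sets [8–12]. The example in [8] is a simplex of small simplices, and our count of missed communities follows the analysis of that example in [8, 9]. In [13], k-means++ and Lloyd's algorithm are shown to fail on clusters arranged in widely separated groups. In [14], Lloyd's algorithm fails because the dimension far exceeds the sample size. Our communities are equidistant, and the dimension is $O(\sqrt n)$. We know of no earlier lower bound for k-means++ on a block model embedding.

Hubs are a known feature of high-dimensional data [15]. Our random matrix arguments adapt the outlier analysis of [16] and the Schur complement method used in [17].

## 2 Planted partition model and spectral clustering

The $n$ nodes are divided into communities $G_1,\dots,G_K$ of size $m$. We write $i\sim j$ when $i$ and $j$ share a community. The adjacency matrix $A=(a_{ij})$ is symmetric with zero diagonal. Its upper entries are independent Bernoulli variables, with mean $p$ if $i\sim j$ and $q$ otherwise. Put

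$$\nu=q(1-q),\qquad d=n\nu,\qquad \theta=\frac{m(p-q)}{\sqrt d},\qquad \rho=\theta^{-2},\qquad \sigma^2=\frac{\rho m}{n}.$$

We let $n\to\infty$ and assume that, for a fixed $\kappa\in(0,1)$,

$$K\ge n^\kappa,\qquad \kappa p\le q<p\le1-\kappa,\qquad \theta^2\ge1+\kappa.\tag{2}$$

The value $\theta=1$ is the spectral, or Kesten–Stigum, threshold. The graph may be sparse, but (2) forces $d\gtrsim K^2$.

The error $\mathrm{Err}$ of a clustering is the fraction of nodes mislabeled under the best matching of clusters to communities. Following [1], a method is *overall consistent* if $\mathrm{Err}\to0$. It is *blockwise consistent* if the mislabeled fraction tends to zero uniformly over communities.

**Additional notation** We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on quantities held fixed as $n$ grows.

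**The algorithm** We study the following implementation of Algorithm 1 of [1].

> **Algorithm 1: Spectral clustering with k-means++**
>
> **Input:** $A$ and $K$. **Output:** clusterings $\hat\Psi_1,\hat\Psi_2,\dots$
>
> 1. Let $\hat U$ contain the $K$ leading eigenvectors of $A$, and set $x_i=\sqrt m\,\hat U_{i\cdot}$.
> 2. Choose one seed uniformly among the nodes. Choose each of $K-1$ further seeds with probability proportional to its squared distance from the nearest earlier seed. Place a center at each seed.
> 3. For $t=1,2,\dots$, form $\hat\Psi_t$ by assigning each node to its nearest center. Then move each center to the centroid of its cluster.

**Remark 1.** The factor $\sqrt m$ does not affect the output. Ties go to the center seeded first, and a center with an empty cluster stays where it is.

## 3 Analysis

Let $y\in(0,1/e)$ be the solution of

$$y=\rho\,\big(\log(1/y)-1+y\big),\qquad\text{that is,}\qquad y=\frac{W\big((\theta^2-1)/e\big)}{\theta^2-1},\tag{3}$$

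where $W$ is the Lambert function. Then $y\asymp\rho\log(e/\rho)$. For $\theta^2=2$, $10$ and $100$, the value of $y$ is about $0.28$, $0.12$ and $0.027$.

### 3.1 Error of clustering

All proofs are in the Supplementary Material. Conditional probabilities in the theorems refer to the seeding, given $A$.

**Theorem 2** (Error of spectral clustering with k-means++)**.** *Assume (2) and fix $\epsilon>0$. There is $c=c(\kappa)>0$ such that, with probability tending to one, $A$ has the following properties.*

*(a) If $\theta^2\le K^{1-\kappa}$, then with conditional probability at least $1-\exp(-n^c)$,*

$$(1-\epsilon)y\le \mathrm{Err}(\hat\Psi_t)\le(4+\epsilon)y\qquad\text{for all }t\ge1.$$

*On the same event, for all $t\ge2$ and every matching, at least $(1-\epsilon)yK$ communities have no correctly labeled node.*

*(b) If $\theta^2/(K\log K)\to\infty$, then with conditional probability $1-o(1)$, $\mathrm{Err}(\hat\Psi_t)=0$ for all $t\ge1$.*

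*(c) The true partition is the unique minimizer of the k-means objective.*

By a union bound, part (a) holds simultaneously for $\exp(n^c/2)$ restarts. It therefore applies even if the run with the smallest true error is reported, as in the experiments of [1].

The proof has three main ingredients. The first describes the Gram matrix $X=(\langle x_i,x_j\rangle)=m\hat U\hat U^T$. Let $\delta=\sigma K^{\kappa/20}$.

**Lemma 3** (Geometry of the embedding)**.** *Assume (2). With probability $1-o(1)$ there are numbers $\omega$, $\hat s=1-\rho+o(1)$ and $\hat\rho=(1+o(1))\rho$ such that*

$$X_{ij}=\omega+\hat s\,1\{i\sim j\}+\hat\rho\,1\{i=j\}+E_{ij},\qquad \max_{i,j}|E_{ij}|\le\delta.\tag{4}$$

*Moreover, $\|x_i-x_j\|^2=(2+o(1))\rho$ uniformly over distinct $i\sim j$.*

The second ingredient controls the first assignment, which depends on the error terms $E_{ij}$. A *neighborhood* of $i$ is the set of nodes $j\not\sim i$ for which $x_j$ lies in some given ball centered at $x_i$.

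**Lemma 4** (Hubs)**.** *Assume (2). There is $a=a(\kappa)\in(0,\kappa/80]$ such that the following holds with probability $1-o(1)$. There are a set $\mathcal O$ of $n-o(n)$ "ordinary" nodes and a neighborhood $N_i$ of each node $i$ with*

$$\sum_i|N_i\cap\mathcal O|\le nmK^{-8a},\qquad \#\{i:|N_i|<mK^{8a}\}\le nK^{-8a}.$$

So most neighborhoods are large enough to contain many seeds, yet are unlikely to contain an ordinary seed.

Call a subset of a community *fair* if each of its members is the unique nearest member for at least $mK^{-a}$ nodes of that community.

**Lemma 5** (Fair splits)**.** *Assume (2) and fix $r\ge2$. With probability $1-o(1)$, all but a fraction $o(1)$ of the $r$-element subsets of communities are fair.*

The third ingredient is deterministic and covers all later iterations.

**Lemma 6** (Trapping)**.** *Suppose (4) holds with $0<\hat s\le2$, $0\le\hat\rho\le1$ and $\delta\ge1/m$, and that $\hat\Psi_1$ has no empty cluster. Let $\mathcal G$ be a set of communities. Suppose each $G_v\in\mathcal G$ is contained in a union of $r_v$ clusters of $\hat\Psi_1$, each having a fraction at least $1-\iota$ of its nodes in $G_v$. Put $D=\sum_{\mathcal G}(r_v-1)$, and assume $\hat sD/K>11(\iota+\delta)$.*

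*Then $\mathrm{Err}(\hat\Psi_t)\ge D/K$ for all $t\ge1$. For $t\ge2$, every matching leaves at least $D$ communities with no correctly labeled node.*

### 3.2 Comparison with the known sufficient condition

Under (2), the rate in (1) is of order $\rho$, and the condition in (1) reads $\theta^2\ge CK$. Theorem 2 does not contradict (1), since part (a) lies outside that condition. It shows which extensions of (1) are possible for Algorithm 1.

For blockwise consistency, the condition cannot be weakened by any power of $K$. For overall consistency it can: in the range of part (a), $\theta\to\infty$ is necessary and sufficient. But the rate in that range is $\rho\log(e/\rho)$, so no exponential bound holds.

For example, take $p=1/2$, $q=1/4$ and $K=n^{\beta}$ with $1/3<\beta<1/2$. Exact k-means makes no error. Algorithm 1 loses on the order of $n^{3\beta-1}\log n$ whole communities.

### 3.3 Greedy seeding

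Greedy k-means++ draws $\ell$ independent candidates at each step after the first. It keeps the one that minimizes the total squared distance from the nodes to their nearest seeds. A common choice is $\ell\asymp\log K$.

**Theorem 7** (Greedy seeding)**.** *Let $\lceil K^{\kappa/2}\rceil$ communities have size $2m$ and the others size $m$. Assume (2), $\theta\to\infty$, $\theta^2\le K^{1-\kappa}$ and $\ell=n^{o(1)}$. There is $c=c(\kappa)>0$ such that, with probability $1-o(1)$, $A$ has the following property. With conditional probability at least $1-\exp(-n^c)$, Algorithm 1 with greedy seeding has $\mathrm{Err}(\hat\Psi_t)\ge c\rho/\ell$ for all $t\ge1$.*

## 4 Discussion

In the regime (2), recovering every community with k-means++ and Lloyd's iterations takes a factor $K^{1+o(1)}$ more in $\theta^2$ than recovering them with exact k-means. Sharper eigenvector bounds cannot close this gap, because the loss occurs in the rounding step.

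Several cases are not covered. These include $K=n^{o(1)}$, the window $K^{1-o(1)}\le\theta^2\lesssim K\log K$, greedy seeding with exactly equal communities, and implementations that relocate empty clusters. We also leave open the exact constant between $1$ and $4$ in Theorem 2(a).

## References

[1] Anonymous. On spectral clustering for sparse stochastic block models. Manuscript.

[2] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.

[3] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 48, 2020.

[4] A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

[5] X. Mao and J. Zhang. On the power of SVD in the stochastic block model. *NeurIPS*, 2023.

[6] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

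[7] A. Damle, V. Minden, and L. Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251.

[8] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.

[9] A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for k-means clustering. *APPROX*, 2009.

[10] A. Bhattacharya, R. Jaiswal, and N. Ailon. A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912.

[11] A. Bhattacharya, J. Eube, H. Röglin, and M. Schmidt. Noisy, greedy and not so greedy k-means++. arXiv:1912.00653.

[12] C. Grunau, A. A. Özüdoğru, V. Rozhoň, and J. Tětek. A nearly tight analysis of greedy k-means++. arXiv:2207.07949.

[13] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.

[14] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

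[15] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

[16] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.

[17] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erdős–Rényi graphs I: local semicircle law. *Ann. Probab.*, 41, 2013.

# Supplementary Material

## Conventions and tools

Let $\gamma=m(p-q)=\theta\sqrt d$ and $s=1-\rho$. By (2), $p\asymp p(1-p)\asymp\nu$ and $\gamma\lesssim d/K$. Hence

$$\sqrt d\gtrsim\theta K,\qquad \frac1m\le\frac1\gamma\lesssim\sigma^2=\frac{m\nu}{\gamma^2}.\tag{5}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We write $Y\prec b$, or $Y=O_\prec(b)$, if $|Y|\le n^\epsilon b$ w.o.p. for every $\epsilon>0$. Such estimates are uniform in the nodes involved.

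Besides the Bernstein, Chernoff and bounded differences inequalities, we use the following results.

**(C1)** A convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$ (Talagrand; see [18]).

**(C2)** Let $V$ be a sum of independent centered vectors of norm at most $b$, with covariance $\Sigma$. Talagrand's inequality for empirical processes [19] gives
$$\|V\|=\sqrt{\operatorname{tr}\Sigma}+O_\prec\big(\|\Sigma\|^{1/2}+b^{1/2}(\operatorname{tr}\Sigma)^{1/4}+b\big).$$

**(C3)** Let $Y$ be a function of $A$, and $Y^e$ its value after resampling the entry for the pair $e$. Put $\mathcal V=\sum_e\mathbb E[(Y-Y^e)^2\mid A]$. Then $\mathbb E|Y-\mathbb EY|^{2k}\le C_k\mathbb E\mathcal V^k$ [18, Chapter 15].

**(C4)** Consider a symmetric matrix with independent centered entries bounded by one. If its row sums of variances are at most $\Delta\gg\log^4n$, its norm is at most $(2+o(1))\sqrt\Delta$ with probability $1-o(1)$ [20, Theorem 6].

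## Technical proofs

### Proof of Theorem 2

Fix a graph satisfying Lemmas 3–5, with Lemma 5 applied to the finitely many subset sizes used below. We may assume $\epsilon\le0.05$. It suffices to prove part (a) with $O(\epsilon)$ in place of $\epsilon$.

**The objective.** For a nonempty set $C$ of nodes, let $\pi_u=|C\cap G_u|/|C|$, and let $\bar x_C$ be its centroid. By (4), for $i\in G_u$,

$$\Big|\,\|x_i-\bar x_C\|^2-\hat s\,(1-2\pi_u+\|\pi\|^2)-\hat\rho\,(1\mp|C|^{-1})\Big|\le4\delta,\tag{6}$$

with the minus sign when $i\in C$.

For a partition $\mathcal C$ into $k\le K$ nonempty clusters, put $I(\mathcal C)=n^{-1}\sum_C|C|(1-\|\pi\|^2)$ and $\Pi_{\mathcal C}=\sum_C1_C1_C^T/|C|$. Its k-means cost is

$$\operatorname{tr}X-\langle X,\Pi_{\mathcal C}\rangle=\hat s\,nI(\mathcal C)+\hat\rho(n-k)+\operatorname{tr}E-\langle E,\Pi_{\mathcal C}\rangle.\tag{7}$$

We claim that $\mathrm{Err}\le2I$. Let each cluster select a community that has the largest share in it. Since $\max_u\pi_u\ge\|\pi\|^2$, at most $nI$ nodes lie outside the community selected by their cluster. So at most $KI$ communities are never selected, and therefore at most $KI$ are selected more than once. Matching the remaining communities to their clusters mislabels at most $nI+mKI$ nodes.

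**Part (c).** For sets $C$ and $G$ with $|C\cap G|=b$,

$$\Big\|\frac{1_C1_C^T}{|C|}-\frac{1_G1_G^T}{|G|}\Big\|_1=|C|+|G|-\frac{2b^2}{\max(|C|,|G|)}\le3|C\triangle G|,$$

where the first matrix is zero if $C$ is empty. Sum this over an optimal matching and use (7). The cost of $\mathcal C$ exceeds that of the truth by at least $\hat snI-6\delta n\,\mathrm{Err}\ge(\hat s-12\delta)nI$. This is positive unless $\mathrm{Err}=0$.

**Part (b).** Call a community *covered* once it contains a seed. Call a seeding step *wasted* if it picks a node in a covered community. The number $L$ of communities that are never covered equals the number of wasted steps.

Take half the squared distance as the sampling weight. By Lemma 3, nodes of uncovered communities have weight $1+o(1)$, and the other non-seed nodes have weight $(1+o(1))\rho$. Hence $\Pr(L>0)\le\sum_{k\le K}2\rho K/k\to0$. If $L=0$, the first assignment is correct, and it is a fixed point by (6).

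**Part (a).** Now $K\rho\ge K^\kappa$, so $\delta=o(\rho)$.

*Step 1: counting wasted steps.* Suppose exactly $k$ communities are uncovered. The odds of wasting the next step are at most $(1+o(1))\rho(K-k)/k$. The matching lower bound holds for $k\le K-\sqrt K$, because there are only $O(m)$ seeds.

Consider the number of steps wasted before $k$ falls to $k_0=\lfloor(1\pm\epsilon)yK\rfloor$. We have $L\le k_0$ exactly when this number is at most $k_0$. It can be compared from above and below with sums of independent geometric variables. These have bounded means, since $y\gtrsim\rho$. Their total mean is $(1+o(1))Kf(k_0/K)$, where $f(x)=\rho(\log(1/x)-1+x)$. As $f$ is decreasing and $f(y)=y$, Chernoff's bound gives

$$|L-yK|\le\epsilon yK+1\tag{8}$$

outside an event of probability $\exp(-\Omega(yK))$.

In $\hat\Psi_1$, each node of a covered community joins a seed of its own community. So $I(\hat\Psi_1)\le2L/K$. Lloyd's iterations do not increase the cost, and (7) gives $I(\hat\Psi_t)\le2L/K+2\delta/\hat s$. This proves the upper bound.

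For the lower bound, let $J$ consist of the first $K_0=\lceil K^{1-a}\rceil$ seeds, and fix a large integer $r$. Call a wasted step *exceptional* if its community meets $J$ or already holds at least $r$ seeds. There are at most $K_0+K/r$ such communities. After $t$ steps, the total weight is $\gtrsim m(K-t+\rho K)$. So the conditional probabilities of exceptional steps sum to at most

$$C(K_0+K/r)\sum_{t<K}\frac{\rho}{K-t+\rho K}\le C'(K_0+K/r)\,y.$$

Choose $r=r(\epsilon,\kappa)$ large. Outside an event of probability $\exp(-\Omega(yK))$, at most $\epsilon yK$ steps are exceptional. In that case, at most $2\epsilon yK$ wasted steps fall in communities that meet $J$ or end with more than $2r$ seeds.

*Step 2: the early seeds.* For each node $i$, let $B_i$ be the set of nodes $j\not\sim i$ that lie in communities not meeting $J$ and are strictly closer to $x_i$ than every seed in $J$. We claim that, outside an event of probability $\exp(-\Omega(K^a))$,

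$$|B_i|\le mK^{2a}\ \text{ for all }i,\qquad B_i\subseteq N_i\ \text{ whenever }|N_i|\ge mK^{8a}.\tag{9}$$

At every step, each node of an uncovered community is picked with probability at least $1/(2n)$. Track $B_i$ as the seeds of $J$ arrive. While its size exceeds $mK^{2a}$, the next seed falls in its closer half with probability at least $K^{2a-1}/4$, and this halves its size. At most $\log_2n$ halvings are possible, whereas $K_0K^{2a-1}\ge K^a$. Chernoff's bound gives the first claim.

For the second claim it suffices that $J$ meets $N_i$. While at least half of $N_i$ lies in uncovered communities, each step hits $N_i$ with probability at least $K^{8a-1}/4$. Each of the first $K_0$ steps newly covers at most $m$ nodes of $N_i$, and at most $2|N_i|/K$ in conditional mean. So the probability that half of $N_i$ becomes covered is $\exp(-\Omega(K^{8a}))$. A union bound over $i$ proves (9).

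Together with Lemma 4, (9) gives

$$\sum_i|B_i\cap\mathcal O|\le2nmK^{-6a}.\tag{10}$$

*Step 3: a symmetric seeding.* Define an ideal seeding with weight exactly $\hat s+\hat\rho$ on uncovered communities, $0$ on seeds, and $\hat\rho$ elsewhere. The true weights differ from these by $O(\delta)$. For a seed sequence satisfying (8), the logarithm of the ratio of its true probability to its ideal probability is therefore at most

$$C\Big(K\delta+\frac{L\delta}\rho+\sum_{t<K}\frac{K\delta}{K-t+\rho K}\Big)\lesssim K\delta\log K=o\big((K\rho)^{0.6}\big).\tag{11}$$

Work under the ideal law. Condition on a $J$ satisfying (9). Condition also on the multiset of seed counts in the communities not meeting $J$, with $L$ satisfying (8). By symmetry, these counts are assigned to the communities uniformly at random. The seeds inside these communities form independent uniform subsets.

The numbers $F_u=m^{-2}\sum_{i\in G_u}|B_i\cap\mathcal O|$ lie in $[0,K^{2a}]$. By (10), their average over these communities is at most $3K^{-6a}$. Apply Chernoff's bound for sampling without replacement. The sum of $F_u$ over the missed communities is at most $6LK^{-6a}$, except with probability $\exp(-LK^{-8a})$.

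Call $j$ *heavy* if $j\in B_i$ for more than $mK^{-3a}L/K$ nodes $i$ of missed communities. The last bound shows that at most $6nK^{-3a}=o(n)$ ordinary nodes are heavy.

Now reveal, one at a time, the communities not meeting $J$ that have between $2$ and $2r$ seeds, together with their seeds. Call such a community *good* if its seeds form a fair set and are all ordinary and not heavy. Each revealed community is uniform among at least $K-K_0-2L\ge K/5$ possibilities. By Lemmas 4 and 5, it is good with conditional probability $1-o(1)$. So at most $\epsilon L/r$ of them fail to be good, except with probability $e^{-L}$.

Both failure probabilities are $\exp(-\Omega((K\rho)^{0.9}))$, because $8a\le\kappa/10$. By (11), the same bound holds under the true law, on the event that (8) and (9) hold.

*Step 4: trapping.* Let $\mathcal G$ be the set of good communities. By Steps 1 and 3, they receive $D\ge(1-O(\epsilon))yK$ wasted steps.

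Let $j$ be a seed in a good community. By fairness, its cluster in $\hat\Psi_1$ contains at least $mK^{-a}$ nodes of that community. Any other node $i$ in the cluster belongs to a missed community and satisfies $j\in B_i$. Since $j$ is not heavy, there are at most $mK^{-3a}L/K$ such nodes.

We can therefore take $\iota=K^{-2a}L/K=o(y)$ in Lemma 6. Since also $\delta=o(y)$, that lemma completes the proof. ∎

### Proof of Lemma 6

The hypothesis implies $\iota<D/(5K)$. Say that the $r_v$ centers whose clusters cover $G_v\in\mathcal G$ are *attached* to $v$, and call the other centers *free*. There are $N=K-|\mathcal G|$ communities outside $\mathcal G$ and $N-D$ free centers. We apply (6) to the next assignment.

A node of $G_v\in\mathcal G$ has squared distance at most $2\hat s\iota^2+\hat\rho+4\delta$ from its present center. Its squared distance from any center not attached to $v$ is at least $\hat s+\hat\rho-4\delta$. So it joins a center attached to $v$.

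Now take a node outside the communities of $\mathcal G$. If it belongs to an attached cluster $C$, then $1/|C|\le\iota$. Its squared distance from every attached center is therefore at least

$$\hat s(2-4\iota)+\hat\rho-\iota-4\delta.$$

The free clusters hold at least $m(N-\iota K)$ nodes. The largest of them, $C$, satisfies

$$\|\pi\|^2\le\frac m{|C|}\le\frac{N-D}{N-\iota K}\le1-\frac DK+\iota.$$

So the squared distance from the node to $\bar x_C$ is at most $\hat s(2-D/K+\iota)+\hat\rho+5\delta$. By hypothesis this is smaller than the previous bound, and the node joins a free center.

Thus in $\hat\Psi_2$ the clusters attached to $v$ partition $G_v$. A center with an empty cluster remains the centroid of an earlier cluster, to which the same bounds apply. The argument therefore repeats at every iteration.

For $t\ge2$, the $N$ communities outside $\mathcal G$ lie in $N-D$ clusters, which gives both conclusions. For $t=1$, the number of correctly labeled nodes is at most $\sum_C\max_u|C\cap G_u|\le(|\mathcal G|+N-D)m=(K-D)m$. ∎

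### The spectrum and the embedding

Put $H=(A-\mathbb EA)/\sqrt d$ and $\theta_0=nq/\sqrt d\asymp\sqrt d$. Let $Z$ have columns $z_u=1_{G_u}/\sqrt m$. Then

$$M:=(A+pI)/\sqrt d=H+\theta ZZ^T+\theta_0\mathbf 1\mathbf 1^T/n.$$

Given a set $S$ of boundedly many nodes, possibly empty, a prime denotes deletion of the coordinates in $S$. Let $(\lambda_k,f_k)$ be the eigenpairs of $M'$ in decreasing order. Put $\Pi'=\sum_{k\le K}f_kf_k^T$ and $F=(f_2,\dots,f_K)$. We write $\Pi$ for $\Pi'$ when $S$ is empty.

Let $g(z)=(z-\sqrt{z^2-4})/2$ be the Cauchy transform of the semicircle law, and let $t_0=\theta+1/\theta$. Then $g(t_0)=1/\theta$ and $g(t_0)^2/|g'(t_0)|=s$.

**Lemma 8.** *Assume (2). The following hold w.o.p.*

- *$\|H'\|\le2+o(1)$, and $|\lambda_k|\le2+o(1)$ for $k>K$.*
- *$\lambda_k=t_0+o(\theta)$ for $2\le k\le K$.*
- *$\lambda_1=(1+o(1))\theta_0$ and, for a suitable sign, $\|f_1-\mathbf 1'/\sqrt n\|=o(1)$.*
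- *$\langle z_u',\Pi'z_v'\rangle=s1\{u=v\}+o(1)$.*

In particular $X=m\Pi$.

*Proof.* The bound on $\|H'\|$ follows from (C4) and (C1). The matrix $M'-H'$ is positive semidefinite of rank $K$, which gives the claim for $k>K$. The claims on $\lambda_1$ and $f_1$ follow from $\theta_0/\theta\gtrsim K$.

Fix $k$ and a unit vector $w$, and expand $\mathbb E\,w^TH'^kw$ over walks. A contributing walk uses each of its $e$ edges at least twice, and its expectation is $O(n^{-e}d^{e-k/2})$. For a walk shape with $b\le e+1$ vertices, the sum of $|w_{\rm start}w_{\rm end}|$ over all labelings is at most $n^{b-1}$. So only doubled trees survive, and each contributes $1+o(1)$. The moments thus converge to those of the semicircle law, uniformly in $w$.

Let $t\ge2+c$. On the convex set $\|H'\|\le2+c/2$, the function $t\,w^T(t-H')^{-1}w$ is convex and $O(d^{-1/2})$-Lipschitz in the edge variables. Extend it to the whole cube with these properties. By its power series, its mean is $tg(t)+o(1)$. Apply (C1) on a net of $9^K$ unit vectors in the range of $Z'$. Since $K=o(d)$, we get, in operator norm,

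$$t\,Z'^T(t-H')^{-1}Z'=tg(t)I+o(1)\quad\text{w.o.p.}\tag{12}$$

The number of eigenvalues of $H'+\theta Z'Z'^T$ above $t$ equals the number of eigenvalues of $\theta Z'^T(t-H')^{-1}Z'$ above one. Take $t=(1\pm\epsilon)t_0$ with $\epsilon\to0$ slowly. This places the top $K$ eigenvalues at $t_0+o(\theta)$. Interlacing then gives the claim on $\lambda_2,\dots,\lambda_K$.

Let $R_0=(t_0-H')^{-1}$. Convexity in $t$ and (12) give $Z'^TR_0^2Z'=|g'(t_0)|(I+o(1))$. The eigenvalue equation gives $F=R_0Z'B+o(1)$ for some matrix $B$. Hence $|g'(t_0)|B^TB=I+o(1)$ and $Z'^TF=g(t_0)B+o(1)$. So all $K-1$ singular values of $Z'^TF$ are $\sqrt s+o(1)$.

Since $F^Tf_1=0$, it follows that $Z'^TFF^TZ'=s(I-\mathbf 1\mathbf 1^T/K)+o(1)$. Finally, $\langle z'_u,f_1\rangle=o(1)$. ∎

Let $\Gamma$ be the circle $|z|=t_1:=(2+t_0)/2$. W.o.p. it is at distance $\gtrsim\theta$ from all the $\lambda_k$. Fix a constant $c_0>0$ with $2+2c_0\le t_1$. For $|z|\ge t_1$, define the deterministic functions

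$$\bar g(z)=\frac1n\,\mathbb E\sum_{\lambda\in\operatorname{spec}H}\frac{1\{|\lambda|\le2+c_0\}}{z-\lambda},\qquad \tau(z)=\frac1{z-\bar g(z)}.$$

The moment convergence above shows that $\bar g$ and $\tau$ both equal $(1+o(1))g$, uniformly.

Let $\Phi=\sqrt{m/d}\sum_{k\le K}\tau(\lambda_k)f_kf_k^T$, with columns $\phi_l$. For $i\in S\cap G_u$ put

$$\tilde x_i=\sum_{l\notin S}a_{il}\phi_l=c_u+\xi_i,\qquad c_u=\mathbb E[\tilde x_i\mid M'],\qquad \Sigma_u=\operatorname{Cov}(\xi_i\mid M').$$

By "row $i$" we mean $(a_{il})_{l\notin S}$. Given $M'$, the vectors $\xi_i$, $i\in S$, are independent.

**Lemma 9.** *Assume (2). For $i,j\in S$,*

$$X_{ij}=\langle\tilde x_i,\tilde x_j\rangle+O_\prec(\sigma^2),\qquad \max_l\|\phi_l\|\prec1/\gamma.\tag{13}$$

*W.o.p., $\|c_u\|\lesssim1$, $\|\Sigma_u\|\lesssim\sigma^2$, $\operatorname{tr}\Sigma_u\asymp\rho$ and $\operatorname{Var}(\|\xi_i\|^2\mid M')\lesssim\sigma^2\rho$. For $i\in G_u$ and any vector $w$ determined by $M'$ and the other rows,*

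$$\langle\xi_i,w\rangle\prec\sigma\|w\|,\qquad \|\xi_i\|^2=\operatorname{tr}\Sigma_u+O_\prec(\sigma\sqrt\rho).\tag{14}$$

*The same holds if boundedly many nodes have been deleted from the graph beforehand.*

*Proof.* Prior deletions do not affect the argument. For $i\in S\cap G_u$, write $\alpha_i=M_{S^c,i}=\bar a_u/\sqrt m+h_i$, where $\bar a_u$ is deterministic and $h_i$ is centered. The vector $\bar a_u$ is the image under $M'-H'$ of a vector of norm $O(1)$. Therefore, for $z\in\Gamma$,

$$\|(I-\Pi')\bar a_u\|+\|(z-M')^{-1}\bar a_u\|+\|c_u\|+\theta^{-1}\|F^T\bar a_u\|\lesssim1.\tag{15}$$

Also $\|\bar a_u\|^2\lesssim\theta^2+\theta_0^2/K$.

Put $R(z)=(I-\Pi')(z-M')^{-1}$ and $\beta_k=(\langle\alpha_i,f_k\rangle)_{i\in S}$. Schur's formula reads

$$[(z-M)^{-1}]_{SS}=\big(T(z)^{-1}-Q(z)\big)^{-1},$$

where

$$T(z)^{-1}=z-M_{SS}-\big(\alpha_i^TR(z)\alpha_j\big)_{i,j\in S},\qquad Q(z)=\sum_{k\le K}\frac{\beta_k\beta_k^T}{z-\lambda_k}.$$

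*The matrix $T$.* For $z\in\Gamma$, the function of $\lambda$ in the definition of $\bar g$ has total variation $O(1/\theta)$. Resampling the edges at one node changes $H$ by rank at most two, and $M'$ differs from $H$ by rank $O(K)$. Interlacing and the bounded differences inequality give

$$n^{-1}\operatorname{tr}R=\bar g+O_\prec\big((n^{-1/2}+K/n)/\theta\big)=\bar g+O_\prec(1/(\theta K)).$$

Apply (C1) to $\|B^{1/2}(h_i\pm h_j)\|$, where $B$ runs over the positive and negative parts of the real and imaginary parts of $R$. This shows that $h_i^TRh_j$ is within $O_\prec(1/(\theta\sqrt d))$ of its conditional mean. That mean is $1\{i=j\}\,n^{-1}\operatorname{tr}R+O(1/(\theta K))$.

By (15), (5) and Bernstein's inequality, $M_{SS}$ and the terms involving $\bar a_u$ are $O_\prec(1/(\theta K))$. A net makes these bounds uniform on $\Gamma$, and the maximum principle extends them outside $\Gamma$. Hence $T$ is analytic on $|z|\ge t_1$, it satisfies $zT(z)\to I$ at infinity, and

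$$T(z)=\tau(z)\big(I+O_\prec(\sigma^2)\big).\tag{16}$$

*The matrix $Q$.* Let $\chi=\max_{i\in S}\|\Pi'h_i\|^2$ and $\mu=\max_l\Pi'_{ll}\le1$. By (C2), $\chi\prec1/m+\mu/d$. On $\Gamma$ we have $|z-\lambda_k|\gtrsim\lambda_k$ for $k\le K$. Use (15) for $k\ge2$ and the bound on $\|\bar a_u\|$ for $k=1$. This gives $\|Q\|\lesssim\theta(1/m+q/\gamma+\chi)=o(\theta)$.

Expand Schur's formula as $T+TQT+O(\|Q\|^2/\theta^3)$ and integrate over $\Gamma$. The left side yields $I-\Pi_{SS}$. For the terms $T$ and $TQT$, push the contour to infinity and collect the residues at the $\lambda_k$. We obtain

$$\Pi_{SS}=\sum_{k\le K}T(\lambda_k)\beta_k\beta_k^TT(\lambda_k)+O\big((1/m+q/\gamma+\chi)^2\big).\tag{17}$$

*Delocalization.* Note that $(q/\gamma)^2\lesssim\sigma^2/m$. So (15)–(17) give $\Pi_{ii}\prec1/m+\mu/d$. This also holds after any bounded number of prior deletions. Start from $\mu\le1$ and iterate $\lceil1/\kappa\rceil$ times. Since $d\gtrsim n^{2\kappa}$, we obtain $\mu\prec1/m$ for every bounded $S$.

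It follows that $\chi\prec1/m$ and $\|\phi_l\|\prec1/\gamma$. Multiplying (17) by $m$ and using (16) proves (13).

*The remaining bounds.* The matrix $\Sigma_u$ lies between two constant multiples of $\nu\Phi^2$, which gives the bounds on its norm and trace. Next,

$$\operatorname{Var}(\|\xi_i\|^2\mid M')\lesssim\operatorname{tr}\Sigma_u^2+\sum_lp\|\phi_l\|^4\lesssim\sigma^2\rho.$$

Finally, (14) follows from Bernstein's inequality and (C2), because $1/\gamma\lesssim\sigma^2$. ∎

**Lemma 10.** *Assume (2). W.o.p., $\langle c_u,c_v\rangle=s1\{u=v\}+o(1)$ and $\langle c_u,f_1\rangle=o(1)$. Moreover, uniformly over bounded $w$ in the range of $\Pi'$ with $\langle w,f_1\rangle=o(1)$,*

$$\nu\sum_l\langle\phi_l,w\rangle^2=\sigma^2\big(\|w\|^2+o(1)\big),\qquad \nu\sum_{l\in G_v\setminus S}\langle\phi_l,w\rangle^2=\sigma^2\big(\langle c_v,w\rangle^2+o(1)\big).\tag{18}$$

*Consequently, with $\zeta=p(1-p)/\nu$,*

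$$w^T\Sigma_uw=\sigma^2\big(\|w\|^2+(\zeta-1)\langle c_u,w\rangle^2+o(1)\big).\tag{19}$$

*Proof.* By Lemma 8, $\Phi=(\sqrt m/\gamma)(FF^T+o(1))$. This gives the first part of (18).

We have $c_u=\sqrt{d/m}\,\Phi\bar a_u$ and $\bar a_u=\theta z_u'+K^{-1/2}\theta_0\mathbf 1'/\sqrt n$. The vector $\theta_0\mathbf 1'/\sqrt n$ is the image of a bounded vector under $M'-H'-\theta Z'Z'^T$. So the second term contributes $O(K^{-1/2})$ to $c_u$, and $c_u=\Pi'z'_u+o(1)$. The claims on $c_u$ now follow from Lemma 8.

Next apply Lemma 9 to the graph with $S$ deleted. It gives $m\Pi'_{kl}=s+o(1)$ for distinct $k,l\in G_v\setminus S$, and $m\Pi'_{ll}=O(1)$. So the $G_v$ block of $\Pi'$ is $sz'_vz_v'^T+o(1)$ in operator norm.

Let $P_v$ project onto the vectors supported on $G_v\setminus S$ with zero sum. Then $\|P_v\Pi'\|^2=\|P_v\Pi'P_v\|=o(1)$. Hence the restriction of $w$ to $G_v\setminus S$ is $\langle c_v,w\rangle z'_v+o(1)$. This proves the second part of (18), and (19) follows. ∎

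### Proof of Lemma 3

Define $\hat\rho=K^{-1}\sum_{k\le K}\tau(\lambda_k(M))^2=(1+o(1))\rho$. The function $\tau(\lambda)^21\{\lambda>t_1\}$ has total variation $O(\rho)$. By interlacing and (13), for every bounded $S$,

$$\nu\operatorname{tr}\Phi^2=\hat\rho+O(\sigma^2),\qquad \operatorname{tr}\Sigma_u=\hat\rho+O_\prec(\sigma^2).\tag{20}$$

We next show that $\langle c_u,c_v\rangle$ is concentrated. Put

$$Y=\sum_{\lambda_k>t_1}\tau(\lambda_k)^2\langle\bar a_u,f_k\rangle\langle\bar a_v,f_k\rangle.$$

This variable is always bounded by a power of $n$. W.o.p.,

$$Y=\langle c_u,c_v\rangle=-\frac1{2\pi\mathrm i}\oint_\Gamma\tau(z)^2\,\bar a_u^T(z-M')^{-1}\bar a_v\,dz.$$

Let $b=(z-M')^{-1}\bar a_u$ and $\tilde b=(z-M')^{-1}\bar a_v$. Both have bounded norm by (15). By the resolvent identity, flipping the entry $\{k,l\}$ changes the bilinear form by at most

$$d^{-1/2}(|b_k\tilde b_l|+|b_l\tilde b_k|)+Cd^{-1}(|b_k|+|b_l|).$$

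Resampling flips this entry with probability at most $a_{kl}+p$, and all degrees are $O(d)$ w.o.p. So the weighted sum of squared changes is $O(1/d)$. After integrating over $\Gamma$, we find $\mathcal V\lesssim1/(\theta^2d)=\gamma^{-2}$ w.o.p. By (C3), $Y=\mathbb EY+O_\prec(\sigma^2)$.

Take $S=\{i,j\}$ with $i\in G_u$, $j\in G_v$ and $u\ne v$. By symmetry, there are deterministic $\omega=o(1)$ and $\omega_0=s+o(1)$, the same for all such pairs, with

$$\langle c_u,c_v\rangle=\omega+O_\prec(\sigma^2),\qquad \|c_u\|^2,\ \|c_v\|^2=\omega_0+O_\prec(\sigma^2).\tag{21}$$

Lemma 9 now gives $X_{ij}=\omega+O_\prec(\sigma)$ and $X_{ii}=\omega_0+\hat\rho+O_\prec(\sigma)$.

For distinct $i\sim j$, Lemma 9 with $S=\{i,j\}$ gives $X_{ij}=X_{ii}-\hat\rho+O_\prec(\sigma)$ and $\|x_i-x_j\|^2=2\hat\rho+O_\prec(\rho/\sqrt K)$. Set $\hat s=\omega_0-\omega$. ∎

### Proof of Lemma 4

Let $\Lambda=\sigma\sqrt{\log K}$. For $i\not\sim j$, define the *score* $\psi_{ij}=b_{ij}+b_j$, where

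$$b_{ij}=\frac{X_{ij}-\omega}\Lambda,\qquad b_j=\frac{\omega_0+\hat\rho-X_{jj}}{2\Lambda}.$$

For fixed $i$, a higher score means a smaller distance. Take $S=\{i,j\}$ with $i\in G_u$ and $j\in G_v$. By (13), (20) and (21), up to errors $O_\prec(\sigma^2)$,

$$\Lambda b_{ij}=\langle\xi_j,c_u\rangle+\langle\xi_i,\tilde x_j\rangle,\qquad \Lambda b_j=-\langle\xi_j,c_v\rangle-\tfrac12\big(\|\xi_j\|^2-\operatorname{tr}\Sigma_v\big).\tag{22}$$

We use a standard moderate deviation estimate. Let $Y$ be a linear form in independent centered Bernoulli variables, with coefficients at most $\sigma K^{-1/3}$ in absolute value and variance $(V+o(1))\sigma^2$. Taylor expansion gives, for bounded $t$ and $V$,

$$\mathbb E\,K^{tY/\Lambda}=K^{t^2V/2+o(1)}.\tag{23}$$

Under the law tilted by $K^{tY/\Lambda}$, the variables remain independent and $Y/\Lambda=tV+o_P(1)$. So any event of tilted probability at least $1/2$ has probability at least $K^{-t^2V/2-o(1)}$.

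*Ordinary nodes rarely score high.* By (19), the term $\langle\xi_j,c_u\rangle$ has variance $(s+o(1))\sigma^2$. Given row $j$, the term $\langle\xi_i,\tilde x_j\rangle$ has variance $(1+o(1))\sigma^2$ w.o.p. Put $V_-=1+s$. For bounded $x\ge0$, (23) gives $\Pr(b_{ij}\ge x)\le K^{-x^2/(2V_-)+o(1)}$.

Put $V_+=1+s+\zeta s^2$ and $\psi_*=\sqrt{V_-+V_+}$. Since $V_+-V_-\gtrsim1$, there is a small $\eta=\eta(\kappa)>0$ with

$$\frac{(\psi_*-\eta)^2}{2V_-}\ge1+2\eta,\qquad \frac{(\psi_*+3\eta)^2}{2V_+}\le1-4\eta.$$

Define $N_i=\{j\not\sim i:\psi_{ij}\ge\psi_*\}$ and $\mathcal O=\{j:b_j\le\eta\}$. Chebyshev's inequality in (22) and the tail bound for $b_{ij}$ give

$$\Pr(j\notin\mathcal O)=o(1),\qquad \Pr(j\in N_i\cap\mathcal O)\le K^{-1-2\eta+o(1)}.\tag{24}$$

*Resampling can produce a high score.* Rearranging (22),

$$\Lambda\psi_{ij}=Y_0+Y_1+Y_2-\tfrac12(\|\xi_j\|^2-\operatorname{tr}\Sigma_v)+O_\prec(\sigma^2).$$

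Here $Y_2=\langle\xi_j,\tilde x_i-c_v\rangle$. The term $Y_1$ is the part of $\langle\xi_i,c_v\rangle$ that comes from the entries between $i$ and $G_v\setminus\{j\}$, and $Y_0$ is the remaining part.

By (18), $Y_1$ has variance $(s^2+o(1))\sigma^2$. By (19), given row $i$, the term $Y_2$ has variance $(1+s+(\zeta-1)s^2+o(1))\sigma^2$ w.o.p. These add up to $(V_++o(1))\sigma^2$. By (23), $Y_0\ge-\eta\Lambda$ except with probability $K^{-\eta^2/3}$.

Resample the entries in $Y_1$, and then row $j$. Tilt the first set by $Y_1$ and the second by $Y_2$, both with $t=(\psi_*+3\eta)/V_+$.

We check that the quadratic term is negligible under the second tilt. Let $t_l$ be the tilt applied to $a_{jl}$. Then $\sum_lpt_l^2=O(\log K)$, and the mean and variance of $a_{jl}$ change by $O(p|t_l|)$. So the mean of $\|\xi_j\|^2$ changes by at most a constant times

$$\|\Phi\|^2\sum_lp^2t_l^2+\Big(\sum_lpt_l^2\Big)^{1/2}\Big(\sum_lp\|\phi_l\|^4\Big)^{1/2}\prec\sigma^2.$$

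Its variance remains $O(\sigma^2)$. The quadratic term is therefore $o_P(\Lambda)$ under the tilt.

We conclude that, when $Y_0\ge-\eta\Lambda$, the resampled score is at least $\psi_*+\eta$ with conditional probability at least $K^{-1+3\eta}$. Here we disregard events of unconditional probability $O(n^{-10})$.

*The other scores barely move.* Let $j'$ lie in a third community, and apply Lemma 9 with $S=\{i,j,j'\}$. The resampling leaves $M'$ and $\tilde x_{j'}$ unchanged, and it changes $\hat\rho$ by $O(\sigma^2)$. Up to $O_\prec(\sigma^2)$, the change in $\Lambda\psi_{ij'}$ is

$$\sum_{l\in G_v\setminus S}(a_{il}^{\rm new}-a_{il})\langle\phi_l,\tilde x_{j'}\rangle.$$

By (18), this sum has conditional variance $o(\sigma^2)$, because $\langle c_v,\tilde x_{j'}\rangle=o(1)$. Since $\log n\lesssim\log K$, Bernstein's inequality shows that $\psi_{ij'}$ changes by less than $\eta$ w.o.p.

*Conclusion.* Fix $N=\lceil K^{1-2\eta}\rceil$ nodes $j_1,\dots,j_N$ in distinct communities other than $G_u$. Let $\mathcal B$ be the event that none of them is in $N_i$. Let $\mathcal U_k$ be the event that $j_k$ is the only one of them with score at least $\psi_*+\eta$.

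Resampling preserves the law of $A$. The last two steps therefore give

$$\Pr(\mathcal U_k)\ge K^{-1+3\eta}\big(\Pr(\mathcal B)-K^{-\eta^2/3}\big)-O(n^{-9}).$$

The events $\mathcal U_k$ are disjoint, so $\Pr(\mathcal B)\le3K^{-\eta^2/3}$.

Now choose the nodes $j_k$ uniformly at random, subject to lying in distinct communities other than $G_u$. If $|N_i|<mK^\eta$, then $\mathcal B$ has conditional probability at least $1/2$. Hence $\Pr(|N_i|<mK^\eta)\le6K^{-\eta^2/3}$. Together with (24) and Markov's inequality, this proves the lemma with $8a=\min(\eta^2/4,\kappa/10)$. ∎

### Proof of Lemma 5

By symmetry and Markov's inequality, it suffices to consider fixed $j_1,\dots,j_r\in G_u$. We show that, with probability $1-o(1)$, at least $mK^{-a}$ nodes of $G_u$ are strictly closest to $j_1$.

Fix an integer $N$, and let $S$ consist of these $r$ nodes and $N$ further nodes of $G_u$. For each further node $i$, (13) gives

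$$\|x_i-x_{j_k}\|^2-\|x_i-x_{j_1}\|^2=2\langle\xi_i,\xi_{j_1}-\xi_{j_k}\rangle+\|\xi_{j_k}\|^2-\|\xi_{j_1}\|^2+o(\sigma\sqrt\rho).$$

The differences of squared norms are $O_P(\sigma\sqrt\rho)$ by Lemma 9, with constants that do not depend on $N$.

By (14), the vectors $\xi_{j_k}/\sqrt\rho$ are asymptotically orthonormal, and asymptotically orthogonal to $c_u$ and $f_1$. Condition on $M'$ and on rows $j_1,\dots,j_r$. The $N$ vectors $(\langle\xi_i,\xi_{j_k}\rangle/(\sigma\sqrt\rho))_{k\le r}$ are then independent. By (19) and Lindeberg's theorem, they are asymptotically standard normal.

Suppose the differences of squared norms are at most $C\sigma\sqrt\rho$ in absolute value. Then each further node is strictly closest to $j_1$ with probability bounded below in terms of $C$ and $r$ only. Hence the limit superior of the probability that none of them is strictly closest to $j_1$ tends to zero as $N\to\infty$.

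Finally, choose the $N$ further nodes at random. If fewer than $mK^{-a}$ nodes are strictly closest to $j_1$, then with conditional probability $1-o(1)$ none of the $N$ is. This proves the claim. ∎

### Proof of Theorem 7

*Geometry.* The bound on $\|H\|$ and the moment calculation in Lemma 8 are unchanged. Since $\theta\to\infty$, Weyl's inequality gives $\lambda_1\asymp\theta_0$ and $(1-o(1))\theta\le\lambda_k\le(2+o(1))\theta$ for $2\le k\le K$. The remaining eigenvalues are at most $2+o(1)$ in absolute value.

The proof of Lemma 9 uses only these facts and that all community sizes are of order $m$. So (13) and (14) hold. They give $\|x_i-x_j\|^2\asymp\rho=o(1)$ for all distinct $i\sim j$.

By the Davis–Kahan theorem, $\Pi$ is within $o(1)$ of the projection onto the community indicators. This determines the inner products of the community centroids, and hence

$$X_{ij}=(m/|G_u|)\,1\{i\sim j\}+o(1)\qquad\text{for }i\in G_u.$$

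Up to $o(1)$, the squared distance is $2$ between two small communities, $3/2$ between a small and a large one, and $1$ between two large ones.

*Seeding.* Let $K_1=\lceil K^{\kappa/2}\rceil$ and $K_2=\lfloor c_1K\rho/\ell\rfloor$, where $c_1$ is a small constant. Then $\ell K_1=o(K_2)$. Each of the following three statements fails with probability $\exp(-\Omega(K_1))$.

First, some large community is covered within $K/2$ steps. Until this happens, each step has a candidate in a large community with probability $\gtrsim K_1/K$. Let $k\ge K/3$ be the number of uncovered small communities. Such a candidate leaves total squared distance at most $3km/2+o(n)$. A candidate in a small community leaves at least $2km-o(n)$. So a candidate in a large community is selected.

Second, the large communities receive $O(\ell K_1)$ seeds. Indeed, every non-seed node has weight $\gtrsim\rho$, so each candidate lies in a covered large community with probability $O(K_1/K)$.

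Third, $L\ge K_2/4$. Consider the last $K_2$ steps. As long as fewer than $K_2$ steps have been wasted, at most $2K_2$ communities are uncovered. A candidate then falls in one of them with probability $O(K_2/(K\rho))\le1/(2\ell)$. So the step is wasted with probability at least $1/2$.

*Iterations.* Call the centers seeded in large communities free. In $\hat\Psi_1$, all nodes of missed communities join free centers. Each covered small community is partitioned by the clusters of its own seeds. We show that this persists.

The $O(\ell K_1)$ free clusters hold at least $Lm$ nodes. Since $X=m\Pi$, the largest of them satisfies $\|\bar x_C\|^2\le m/|C|=o(1)$.

A node $i$ outside the covered small communities has squared distance $X_{ii}+o(1)$ from this centroid, and $X_{ii}+1+o(1)$ from every center that is not free. A node of a covered small community has squared distance $o(1)$ from its own centers, and at least $1-o(1)$ from all others. So the structure is preserved at every iteration.

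Each free cluster contains at most $2m$ correctly labeled nodes. Therefore $\mathrm{Err}(\hat\Psi_t)\ge(L-O(\ell K_1))m/n\gtrsim\rho/\ell$ for all $t$. ∎

## Additional References for Supplementary Material

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

[20] L. Lu and X. Peng. Spectra of edge-independent random graphs. arXiv:1204.6207.
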